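# Exponential meeting times for coupled Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unbiased Hamiltonian Monte Carlo relies on two chains that approach each other because they share their momenta. We study how the meeting time is affected by iterations at which only one chain accepts its proposal. The answer depends on $d\varepsilon^4$, where $d$ is the dimension and $\varepsilon$ the step size. For every smooth product target, common random numbers need at least $\exp(cd\varepsilon^4)$ iterations to bring the chains close. Unless the target is Gaussian, the same holds for every low-rank modification of this coupling, including reflection and gradient-based couplings. For the standard Gaussian target we find the exact rate: with integration time $T$ and a small rejection rate $\bar r$, the meeting time is $T^{-2}4^{\{1+o(1)\}(\bar r/T)^2}$ when $\bar r/T$ is large. In particular, optimally scaled Metropolis-adjusted Langevin chains need $\exp(cd^{1/3})$ iterations to meet under these couplings.

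**Keywords**: Coupling, Hamiltonian Monte Carlo, Metastability, Optimal scaling, Unbiased estimation.

## 1 Introduction

### 1.1 Couplings and rejections

Two Markov chains that meet can be combined into an unbiased estimator of an integral with respect to their invariant distribution $\pi$ (Glynn and Rhee, 2014; Jacob et al., 2020). The estimator costs at least the meeting time, and it is efficient when the coupling is contractive (Papp and Power, 2026). For Hamiltonian Monte Carlo, Heng and Jacob (2019) give both chains the same momentum and the same uniform variable in the Metropolis–Hastings step, as in Neal (2002). They prove that meeting times have geometric tails for small enough step sizes. They also report that parameters which are optimal for a single chain can prevent contraction; see also Xu et al. (2021).

For strongly log-concave targets, short exact trajectories with a common momentum contract at a dimension-free rate (Mangoubi and Smith, 2017). With the Metropolis–Hastings correction, one chain may accept while the other rejects. We call this a *disagreement*. Existing coupling bounds take steps small enough for disagreements to be a perturbation (Bou-Rabee et al., 2020), or for rejections to be unlikely during a whole mixing time (Bou-Rabee and Oberdörster, 2024). We ask how many rejections the coupling can tolerate, and how long the chains take to meet beyond that point.

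The closest work is Papp and Sherlock (2022), which concerns random walk Metropolis–Hastings. For Gaussian targets, they derive a limiting differential equation in which disagreements hold chains with common random numbers at a positive distance. They remove this effect with a low-rank change of the coupling. Their limit describes time intervals of the order of the relaxation time, and does not determine the meeting time.

We show that, for Hamiltonian and Langevin proposals, disagreements keep the chains apart for a time exponential in $d\varepsilon^4$. This requires no convexity, and low-rank changes do not help on any smooth non-Gaussian product target (Theorem 1). For the standard Gaussian target we obtain the exact exponential rate (Theorem 2). The tolerable rejection rate is then of the order of the inverse square root of the relaxation time. Section 2 describes the setting, Section 3 states the results, and Section 4 draws consequences for tuning. Proofs are in the appendices.

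### 1.2 Notation

We write $|x|$ for the Euclidean norm, $\|\xi\|_2=\{E(\xi^2)\}^{1/2}$, and $E(\xi;B)=E(\xi\,\mathbb I_B)$. Functions of a real variable act on vectors coordinatewise. The variables $Z,Z_1,Z_2,\ldots$ are standard Gaussian, and $P,P'$ have law $\mathcal N(0_d,I_d)$. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $d$, $\varepsilon$ or the number $L$ of leap-frog steps. We set
$$
T=\varepsilon L,\qquad \Lambda=d\varepsilon^4,\qquad \nu=T\Lambda^{1/2}=\varepsilon^2Td^{1/2}.
$$

## 2 Coupled Hamiltonian Monte Carlo

### 2.1 Leap-frog integrator

**Assumption 1** (Smooth product target). *The target is $\pi=\pi_1^{\otimes d}$, where $\pi_1(dq)\propto\exp\{-u(q)\}dq$ is a probability measure on $\mathbb R$. The potential $u$ is five times continuously differentiable, and its derivatives of orders two to five are bounded.*

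In one coordinate, the leap-frog scheme started at $(q_0,p_0)=(q,p)$ is
$$
p_{\ell+1/2}=p_\ell-\tfrac{\varepsilon}{2}u'(q_\ell),\qquad q_{\ell+1}=q_\ell+\varepsilon p_{\ell+1/2},\qquad p_{\ell+1}=p_{\ell+1/2}-\tfrac{\varepsilon}{2}u'(q_{\ell+1}).
$$
Let $Q(q,p)=q_L$ be the final position and $h(q,p)=u(q_L)-u(q)+(p_L^2-p^2)/2$ the energy error. Put $H(x,p)=\sum_{i=1}^dh(x_i,p_i)$ and $\alpha(t)=\min(1,e^{-t})$. From $x\in\mathbb R^d$, Hamiltonian Monte Carlo draws $P$ and an indicator $A\in\{0,1\}$ with $E(A\mid P)=\alpha\{H(x,P)\}$. It moves to $Q(x,P)$ if $A=1$ and stays at $x$ otherwise. The case $L=1$ is the Metropolis-adjusted Langevin algorithm.

**Lemma 1.** *Suppose that Assumption 1 holds and that $T$ is sufficiently small. With $w(q)=1+u'(q)^2+T^4u'(q)^4$, we have*
$$
|Q-q-Tp|\le CT^2\{|u'(q)|+T|p|\},\qquad |\partial_qQ-1|+|\partial_q^2Q|\le CT^2,\qquad |\partial_pQ|\le CT, \tag{1}
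$$
$$
\Big\|h(q,Z)-\varepsilon^2T\Big\{\tfrac14u'(q)u''(q)Z-\tfrac1{12}u'''(q)Z^3\Big\}\Big\|_2\le C\varepsilon^2T^2w(q). \tag{2}
$$

Thus $\nu$ is the scale of the total energy error. We will assume $\nu\le\nu_0$ for a fixed $\nu_0\ge1$, as in the usual tuning to a stable acceptance rate. Since $L\ge1$, this implies
$$
\varepsilon\le T\le\nu_0\Lambda^{-1/2},\qquad T^4d\ge\Lambda,\qquad \Lambda^3\le\nu_0^4d. \tag{3}
$$

### 2.2 Couplings of low rank

Given positions $(x,y)$, a coupled step draws pairs $(P,A)$ and $(P',A')$ whose laws are those of a Hamiltonian Monte Carlo step from $x$ and from $y$. We say that the resulting kernel $\bar K_{\varepsilon,L}$ has *rank at most $r$* if $P-P'$ lies almost surely in a linear subspace $V(x,y)$ of dimension at most $r$. The dependence between $A$ and $A'$ is unrestricted.

The common random number coupling takes $P'=P$ and generates both indicators from one uniform variable, so it has rank zero. The coupling of Bou-Rabee et al. (2020) and the reflection-maximal coupling of Langevin proposals (Jacob et al., 2020) have rank one. The gradient-based construction of Papp and Sherlock (2022), applied to the momenta, has rank two.

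To obtain exact meetings, Heng and Jacob (2019) use a mixture
$$
(1-\gamma)\bar K_{\varepsilon,L}+\gamma\bar K_\sigma,\qquad \gamma\in[0,1). \tag{4}
$$
We allow $\bar K_\sigma$ to be any coupling of random walk Metropolis–Hastings kernels with proposal covariance $\sigma^2I_d$. Let $(X_n,Y_n)_{n\ge0}$ evolve under (4) from $(X_0,Y_0)\sim\pi\otimes\pi$, and define the relaxed meeting time
$$
\tau_\delta=\inf\{n\ge0:|X_n-Y_n|\le\delta\}.
$$
This is a lower bound on the exact meeting time, whatever coupling is used once the chains are within distance $\delta$. The initial lag used for unbiased estimation preserves $\pi\otimes\pi$, so we omit it.

**Example 1.** Let $u(q)=q^2/2$ and $\cos\varpi=1-\varepsilon^2/2$. The leap-frog scheme is linear and conserves $p^2+(1-\varepsilon^2/4)q^2$. With $\chi=\cos(L\varpi)$ and $s=(1-\varepsilon^2/4)^{-1/2}\sin(L\varpi)$, we obtain
$$
Q(x,p)=\chi x+sp,\qquad H(x,p)=\frac{\varepsilon^2}{8}\{|Q(x,p)|^2-|x|^2\}. \tag{5}
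$$
As $T\to0$, we have $s\sim T$ and $1-\chi^2\sim T^2$.

The following heuristic explains the role of $\Lambda$. Use common random numbers and let $v=|x-y|^2/(\nu^2d)$. A joint acceptance reduces $v$ by about $T^2v$. A disagreement has probability of order $\nu^2v^{1/2}$ and increases $v$ by about $1/\Lambda$. The mean increment is therefore about $T^2(\mu v^{1/2}-v)$ for a constant $\mu$, which is positive for small $v$. The distance settles at $v=\mu^2$, where the number of disagreements per $T^{-2}$ iterations is of order $\Lambda$. Meeting requires a large deviation that suppresses them.

## 3 Meeting times

### 3.1 Product targets

**Theorem 1.** *Suppose that Assumption 1 holds, and fix $\nu_0\ge1$ and $\gamma\in[0,1)$. There exist $c_0>0$ and $\Lambda_0<\infty$, depending only on $(u,\nu_0,\gamma)$, with the following property. Let $\nu\le\nu_0$, $\Lambda\ge\Lambda_0$ and $\sigma\le\nu_0d^{-1/2}$. Let $\bar K_{\varepsilon,L}$ have rank at most $\Lambda$ if $u$ is not quadratic, and rank zero if $u$ is quadratic. Then, for all $\delta\le c_0\nu d^{1/2}$,*
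$$
\mathrm{pr}\{\tau_\delta\le\exp(c_0d\varepsilon^4)\}\le\exp(-c_0d\varepsilon^4).
$$

The proof has two ingredients. The first is a lower bound on the probability of disagreement in terms of $|u'''(x)-u'''(y)|$. It comes from the cubic term in (2), which is spread over all directions and is almost unaffected by a low-rank change of momentum. This term vanishes for Gaussian targets, which explains the restriction on the rank in that case.

Since $u'''$ need not be injective, this lower bound is not comparable to $|x-y|$. The second ingredient is a replacement for the Euclidean distance, built from discounted future differences of $u'''$. It can decrease on average only when disagreements are likely.

### 3.2 Gaussian target

**Theorem 2.** *Let the target be $\mathcal N(0_d,I_d)$ and use common random numbers with $\gamma=0$. Let $\varepsilon$ and $L$ depend on $d$ so that $\nu\to0$ and $\Lambda/\log\log d\to\infty$. Then, for any fixed $\delta>0$,*
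$$
\frac{\log(T^2\tau_\delta)}{d\varepsilon^4}\longrightarrow\frac{\log2}{16\pi}
$$
*in probability as $d\to\infty$.*

Here and in $\mu=(32\pi)^{-1/2}$, the symbol $\pi$ is the usual constant. By (5), at stationarity $H/\nu$ converges in law to $\mathcal N(0,1/16)$ and is bounded in mean square. The stationary rejection rate is therefore $\bar r\sim\mu\nu$, and Theorem 2 can be written as
$$
\tau_\delta=T^{-2}\,4^{\{1+o(1)\}(\bar r/T)^2}\quad\text{in probability}. \tag{6}
$$
Avoiding rejections during $T^{-2}$ iterations would require $\bar r=O(T^2)$. Equation (6) shows that the coupling tolerates many more, and that it deteriorates at the scale $\bar r\asymp T$.

The lower bound uses an exponential supermartingale and the upper bound uses a change of measure. Both are classical devices for exit problems (Freidlin and Wentzell, 2012). The distance between the chains is not Markovian here, and we control it jointly with the difference of their squared norms.

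## 4 Illustrations

### 4.1 Metropolis-adjusted Langevin algorithm

Take $L=1$ and $\varepsilon$ proportional to $d^{-1/6}$. This is the optimal scaling of Roberts and Rosenthal (1998), under which a single chain explores the target in order $d^{1/3}$ iterations. Then $\nu$ is constant and $\Lambda$ is proportional to $d^{1/3}$. By Theorem 1, the meeting time exceeds $\exp(cd^{1/3})$ with probability tending to one. So does the cost of the associated unbiased estimator.

More generally, under the conditions of Theorem 1, a meeting time polynomial in $d$ requires
$$
\varepsilon=O\{(d^{-1}\log d)^{1/4}\},
$$
whatever the value of $L$. For the Langevin algorithm, this raises the time scale $\varepsilon^{-2}$ from $d^{1/3}$ to $d^{1/2}$, up to logarithms. The threshold is sharp for the standard Gaussian target. If $L=1$ and $d\varepsilon^4=a\log d$, Theorem 2 gives
$$
\tau_\delta=d^{1/2+a\log2/(16\pi)+o(1)}\quad\text{in probability}.
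$$

### 4.2 An ill-conditioned target

If $T$ is of order one and $\varepsilon$ of order $d^{-1/4}$, as in Beskos et al. (2013), then $\Lambda$ is bounded and Theorem 1 gives no obstruction. This agrees with the good scaling observed by Heng and Jacob (2019). The situation changes when the integration time is matched to a single narrow direction of the target.

**Corollary 1.** *Consider the potential $\kappa x_0^2/2+\sum_{i=1}^dx_i^2/2$ on $\mathbb R^{d+1}$, with $d\ge\kappa^6$. Use common random numbers with $\gamma=0$, $T=\kappa^{-1/2}/2$ and $\nu\in[1/\nu_0,\nu_0]$. There exists $c>0$, depending only on $\nu_0$, such that $\mathrm{pr}(\tau_1\le e^{c\kappa})\le e^{-c\kappa}$ for all sufficiently large $\kappa$.*

Without the Metropolis–Hastings correction, the same coupling contracts by a factor of at most $1-c/\kappa$ at every step. It then reaches distance one in $O(\kappa\log d)$ iterations.

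## 5 Discussion

The results suggest that coupled chains should be tuned by the ratio $\bar r/T$, with $T$ measured in the units of a typical coordinate, rather than by the acceptance rate. The constant in Theorem 2 is about $0.014$, so the effect is mild for moderate $d\varepsilon^4$. We have proved a matching upper bound only for the Gaussian target with vanishing rejection rate. Theorem 1 does not cover couplings that modify the momentum in a direction depending on the momentum itself, such as $\nabla_pH$, or the multinomial kernels of Xu et al. (2021).

## A Intermediate results

*Proof of Lemma 1.* Write $g=u'(q)$. The positions satisfy
$$
q_\ell=q+\ell\varepsilon p-\varepsilon^2\Big\{\frac{\ell}{2}g+\sum_{j=1}^{\ell-1}(\ell-j)u'(q_j)\Big\},
$$
where the weights sum to $\ell^2/2$. Take maxima over $\ell\le L$ in this identity and in its derivatives. For small $T$, this gives $\max_\ell|q_\ell-q|\le CT(|p|+T|g|)$ and (1).

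Put $a_1=1+|p|+T|g|$, $a_2=1+|g|+T|p|$, $g_\ell=u'(q_\ell)$ and $v_\ell=p_{\ell+1/2}$. Then
$$
|v_\ell|\le Ca_1,\quad |g_\ell|\le Ca_2,\quad |q_\ell-q|\le CTa_1,\quad |v_\ell-p|\le CTa_2 .
$$
The energy error of step $\ell$ equals
$$
u(q_{\ell+1})-u(q_\ell)-\tfrac12\varepsilon v_\ell(g_\ell+g_{\ell+1})+\tfrac18\varepsilon^2(g_{\ell+1}^2-g_\ell^2).
$$
By Taylor's theorem, this is $\varepsilon^3\{g_\ell u''(q_\ell)v_\ell/4-u'''(q_\ell)v_\ell^3/12\}+O\{\varepsilon^4(a_1^4+a_2^2)\}$. Replacing $(q_\ell,v_\ell)$ by $(q,p)$ in the leading term costs $O\{\varepsilon^3T(a_1^4+a_2^2)\}$. Summing over $\ell$ gives (2), since $\|a_1^4+a_2^2\|_2\le Cw(q)$ when $p=Z$. ∎

In the rest of this appendix, the hypotheses of Theorem 1 hold and $\Lambda$ is large, so $T$ is small by (3). Constants depend only on $(u,\nu_0,\gamma)$.

Let $b=u'''$ if $u$ is not quadratic, and $b=u'$ otherwise. The function $b$ is not constant, because a constant $u'''$ must vanish when $u''$ is bounded. Moreover, $b'$ and $b''$ are bounded and $b^2\le Cw$. Fix a compact interval $B$ of positive length on which $b'\ne0$, and let $B_0$ be its middle third.

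**Lemma 2.** *There is a set $\mathcal T\subset\mathbb R^d$ with $\pi(\mathcal T)\ge1-Ce^{-\Lambda}$ such that, for $x\in\mathcal T$,*
$$
\sum_iw(x_i)^2\le Cd,\quad |EH(x,P)|\le C\nu,\quad \big|d^{-1}|b(x)|^2-\pi_1(b^2)\big|\le CT,\quad \#\{i:x_i\in B_0\}\ge cd .
$$

*Proof.* Let $\beta=\sup|u''|$. The inequality $u(q-t)\le u(q)-tu'(q)+\beta t^2/2$ gives $\pi_1(e^{tu'})\le e^{\beta t^2/2}$. Hence $\pi_1(w^4)\le C$, and $u'^2\le C(\Lambda+\log d)$ outside a set of $\pi_1$-measure $d^{-2}e^{-\Lambda}$. Outside that set, (3) gives
$$
w\le C(\Lambda+\log^2d)\le C(d/\Lambda)^{1/2}.
$$
Let $|f|\le Cw^j$ with $j\in\{1,2\}$. Setting $f$ to zero on the exceptional set changes $d\pi_1(f)$ by at most $C$. Bernstein's inequality therefore shows that, with $\pi$-probability at least $1-Ce^{-\Lambda}$,
$$
\Big|\sum_if(x_i)-d\pi_1(f)\Big|\le C(d\Lambda)^{1/2}+C\Lambda(d/\Lambda)^{j/2}. \tag{7}
$$
Since $(\Lambda/d)^{1/2}=\varepsilon^2\le T$, the choices $f=w^2$, $b^2$ and $\mathbb I_{B_0}$ give the first, third and fourth claims.

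For the second claim, take $f(q)=Eh(q,Z)/(\varepsilon^2T^2)$, which satisfies $|f|\le Cw$ by (2). Then (7) shows that $EH(x,P)$ is within $C\nu^2$ of its mean under $\pi$. We bound that mean as in Beskos et al. (2013). Leap-frog integration followed by momentum reversal is a volume-preserving involution that changes the sign of $h$. At stationarity, it follows that
$$
0\le E(h)=E\{h(1-e^{-h});h>0\}\le E(h^2)\le C\varepsilon^4T^2 .
$$
Multiplying by $d$ gives $C\nu^2\le C\nu$. ∎

The next proof uses the following theorem of Rio (2009). If $S_n$ is a sum of $n$ independent copies of a centred variable with finite fourth moment, the quadratic Wasserstein distance between the law of $S_n$ and $\mathcal N\{0,\mathrm{var}(S_n)\}$ is bounded uniformly in $n$.

**Proposition 1.** *For $x,y\in\mathcal T$, a step of $\bar K_{\varepsilon,L}$ satisfies $\mathrm{pr}(A=1)\ge c$ and*
$$
\mathrm{pr}(A\ne A')\ge c\nu d^{-1/2}|b(x)-b(y)|-C\nu T .
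$$

*Proof.* Define
$$
m_x=EH(x,P),\qquad \ell_x=\frac{\varepsilon^2T}{4}(u'u''-u''')(x),\qquad G_x(p)=-\frac{\varepsilon^2T}{12}\sum_iu'''(x_i)(p_i^3-3p_i).
$$
By Lemma 2, $|m_x|+|\ell_x|+\|G_x(P)\|_2\le C\nu$. By (2) and independence of the coordinates of $P$,
$$
\|H(x,P)-m_x-\ell_x^\top P-G_x(P)\|_2\le C\varepsilon^2T^2d^{1/2}=C\nu T. \tag{8}
$$
The same bounds hold for $(y,P')$. Jensen's inequality gives $\mathrm{pr}(A=1)\ge\exp\{-E|H(x,P)|\}\ge c$.

Suppose that $u$ is not quadratic. We first evaluate both cubic terms at a common argument. Let $\Pi$ be the orthogonal projection onto $V(x,y)+\mathrm{span}(\ell_x,\ell_y)$, which has rank at most $\Lambda+2$. With an independent $P''\sim\mathcal N(0_d,I_d)$, set
$$
\tilde P=(I_d-\Pi)P+\Pi P''=(I_d-\Pi)P'+\Pi P''.
$$
This vector is standard Gaussian. It is independent of $\ell_x^\top P$, and also independent of $\ell_y^\top P'$. The coordinates of $\nabla G_x(P)$ are independent and centred. The Gaussian Poincaré inequality, applied conditionally on $(I_d-\Pi)P$, therefore gives
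$$
\|G_x(P)-G_x(\tilde P)\|_2^2\le2E|\Pi\nabla G_x(P)|^2=2\sum_i\Pi_{ii}\|\partial_iG_x(P)\|_2^2\le C\varepsilon^4T^2\Lambda\le C\nu^2T^2 .
$$
The same holds for $G_y(P')-G_y(\tilde P)$.

We next make the cubic terms Gaussian. Let $\hat b$ be $b$ rounded to a multiple of $T$. Replacing $b$ by $\hat b$ changes $G_x(\tilde P)$ and $G_y(\tilde P)$ by at most $C\nu T$ in $\|\cdot\|_2$. Partition the indices according to the value of $\{\hat b(x_i),\hat b(y_i)\}$. Since $b$ is bounded, there are at most $CT^{-2}$ classes.

In each class, replace $\sum_i(\tilde P_i^3-3\tilde P_i)$ by its increasing transformation into a centred Gaussian variable of the same variance. The errors are independent and centred, and they have bounded variances by Rio's theorem. Their total contribution in $\|\cdot\|_2$ is at most $C\varepsilon^2T\cdot T^{-1}\le C\nu T$, by (3).

We have thus constructed a centred Gaussian pair $(\Gamma_x,\Gamma_y)$ that is a function of $\tilde P$. Its covariance matrix is a constant times $\varepsilon^4T^2$ times the Gram matrix of $\hat b(x),\hat b(y)$. Moreover,
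$$
N_x=m_x+\ell_x^\top P+\Gamma_x,\qquad N_y=m_y+\ell_y^\top P'+\Gamma_y
$$
are within $C\nu T$ of $H(x,P)$ and $H(y,P')$ in $\|\cdot\|_2$. If $u$ is quadratic, then $P'=P$, and we obtain the same covariance structure and error bounds directly from (8). In that case we take $\hat b=b$, $\Gamma_x=\ell_x^\top P$ and $N_x=m_x+\Gamma_x$, and similarly for $y$.

Let $\theta$ be the distance between the unit vectors in the directions $\hat b(x)$ and $\hat b(y)$. By Lemma 2, $\|\Gamma_x\|_2$ and $\|\Gamma_y\|_2$ lie in $[c\nu,C\nu]$, and
$$
\theta\ge cd^{-1/2}|b(x)-b(y)|-CT. \tag{9}
$$
We may assume $\theta>0$. The variable $S=\theta^{-1}(\Gamma_y/\|\Gamma_y\|_2-\Gamma_x/\|\Gamma_x\|_2)$ is standard Gaussian. Each of the pairs $(N_x,S)$ and $(N_y,S)$ is Gaussian, with covariances $-\theta\|\Gamma_x\|_2/2$ and $t=\theta\|\Gamma_y\|_2/2$ respectively.

Write $N_y=m_y+tS+t'Z$, with $Z$ independent of $S$, $t'\ge0$ and $t+t'\in[c\nu,C\nu]$. Then
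$$
E\{\alpha(N_y)\,\mathrm{sign}(S)\}=-\frac12E\int_{-t|S|}^{t|S|}|\alpha'(m_y+a+t'Z)|\,da .
$$
Restrict to $|S|,Z\in[C_1,C_1+1]$ and $a\ge t|S|/2$, where $C_1$ is a large constant. The argument of $\alpha'$ then lies in $(0,C]$, where $|\alpha'|\ge c$. The expectation is therefore at most $-c\nu\theta$. In the same way, $E\{\alpha(N_x)\,\mathrm{sign}(S)\}\ge c\nu\theta$.

Finally, $S$ is a function of $P$ and independent auxiliary randomness, so $E\{A\,\mathrm{sign}(S)\}=E[\alpha\{H(x,P)\}\,\mathrm{sign}(S)]$. The same is true with $(A',y,P')$. As $\alpha$ is $1$-Lipschitz,
$$
\mathrm{pr}(A\ne A')\ge E\{(A-A')\,\mathrm{sign}(S)\}\ge c\nu\theta-C\nu T,
$$
and (9) completes the proof. ∎

We now construct the function that replaces the Euclidean distance. It is a resolvent of the one-dimensional chains run with common momenta and no Metropolis–Hastings correction. Let $\rho(t)=t^2/(1+t^2)$. Its derivatives are bounded, and it satisfies $\rho(t)\le\min(1,|t|,t^2)$ and $\rho''\ge2-C\rho$.

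**Proposition 2.** *There is a constant $M$ such that the following holds with $\omega=MT^2$. For $\eta\in(0,1]$, put $f(q,q')=\rho[\{b(q)-b(q')\}/\eta]$. There exists a symmetric $k:\mathbb R^2\to[0,1]$, whose derivatives of order $j=1,2$ are bounded by $C\eta^{-j}$, such that $k(q,q')\le C(q-q')^2/\eta^2$, $(\pi_1\otimes\pi_1)(k)\ge c$, and*
$$
Ek\{Q(q,Z),Q(q',Z)\}-k(q,q')=\frac{\omega}{1-\omega}\{k(q,q')-f(q,q')\}, \tag{10}
$$
$$
\frac{\eta^2}{T^2}\big[Ek\{Q(q,Z),q'\}-k(q,q')\big]\ge c\,\mathbb I_{B_0}(q)-Ck(q,q')^{1/2}-C\Big(\eta+\frac T\eta\Big)w(q)^2. \tag{11}
$$
*The constants do not depend on $\eta$.*

*Proof.* Let $N,Z_1,Z_2,\ldots$ be independent, with $\mathrm{pr}(N=n)=\omega(1-\omega)^n$ for $n\ge0$. Define
$$
\Psi=b\circ Q(\cdot,Z_N)\circ\cdots\circ Q(\cdot,Z_1),\qquad k(q,q')=E\rho[\{\Psi(q)-\Psi(q')\}/\eta].
$$
Conditioning on the event $\{N=0\}$ and on $Z_1$ gives (10).

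By (1) and the chain rule, $|\Psi'|+|\Psi''|\le\Xi$, where $\Xi=C\exp(C_2NT^2)$. We choose $M=8C_2$, so that $E(\Xi^4)\le C$. The upper bounds on $k$ and its derivatives follow.

For the lower bounds, start the iterates of $Q$ at $q\in B_0$. Until they leave $B$, their displacement after $n$ steps is $T\sum_{j\le n}Z_j+O\{T^2\sum_{j\le n}(1+|Z_j|)\}$. By the inequalities of Kolmogorov and Markov, there is $t_0>0$ such that the displacement stays below $|B|/100$ for all $n\le t_0T^{-2}$ with probability at least $3/4$. Also, $\mathrm{pr}(N\le t_0T^{-2})\ge c$. Since $|b'|\ge c$ on $B$ and $\partial_qQ\ge1-CT^2$, we obtain
$$
E\{\Psi'(q)^2\}\ge c\qquad(q\in B_0). \tag{12}
$$
If $q,q'\in B_0$ and $|q-q'|\ge|B|/6$, the same argument shows that $|\Psi(q)-\Psi(q')|\ge c$ with probability at least $c$. Hence $(\pi_1\otimes\pi_1)(k)\ge c$.

It remains to prove (11). Take $Z$ independent of $\Psi$, and put $t=\{\Psi(q)-\Psi(q')\}/\eta$ and $\zeta=[\Psi\{Q(q,Z)\}-\Psi(q)]/\eta$. By (1),
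$$
\eta\zeta=T\Psi'(q)Z+O\{\Xi T^2w(q)^{1/2}(1+Z^2)\}.
$$
Insert this into $\rho(t+\zeta)-\rho(t)\ge\rho'(t)\zeta+\rho''(t)\zeta^2/2-C|\zeta|^3$, and integrate over $Z$ and then over $\Psi$. The left side of (11) is at least
$$
E[\Psi'(q)^2\{1-C\rho(t)\}]-C(\eta+T/\eta)w(q)^2 .
$$
The Cauchy–Schwarz inequality gives $E\{\Psi'(q)^2\rho(t)\}\le Ck(q,q')^{1/2}$, and (12) finishes the proof. ∎

## B Proofs of Theorems 1 and 2

### B.1 Product targets

*Proof of Theorem 1.* Let $\vartheta\in(0,1/\nu_0)$ be a small constant, chosen below, and put
$$
\eta=\vartheta\nu,\qquad \lambda=\eta^2/T^2=\vartheta^2\Lambda,\qquad D(x,y)=\frac1d\sum_ik(x_i,y_i),\qquad F(x,y)=\frac1d\sum_if(x_i,y_i).
$$
The constants $c,C$ do not depend on $\vartheta$. The notation $o(\cdot)$ refers to $\Lambda\to\infty$ with $\vartheta$ fixed, uniformly in all other parameters. Consider one step of (4) from $x,y\in\mathcal T$, and let $D'$ be the new value of $D$.

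We first control fluctuations. The function $(p,p')\mapsto D\{Q(x,p),Q(y,p')\}$ is Lipschitz with constant $CT/(\eta d^{1/2})$, and so are its versions in which one chain is held fixed. By Gaussian concentration, there is an event of probability at least $1-Ce^{-\Lambda}$ on which each of
$$
D\{Q(x,P),Q(y,P)\},\qquad D\{Q(x,P),y\},\qquad D\{x,Q(y,P')\}
$$
is within $\iota=CT\Lambda^{1/2}/(\eta d^{1/2})$ of its mean. We may also require that $|P|+|P'|\le Cd^{1/2}$ and $|P-P'|\le C\Lambda^{1/2}$. The last bound holds because $|P-P'|$ is at most the sum of the norms of the projections of $P$ and $P'$ onto $V(x,y)$. Replacing $Q(y,P)$ by $Q(y,P')$ thus costs at most $C\iota$. By (3),
$$
\lambda\iota=\frac{C\eta^2}{\vartheta T^2d^{1/2}}=o(\eta^2).
$$

For a random walk step, use a second-order Taylor expansion of $D$ and Gaussian tail bounds for each proposal separately. With probability at least $1-Ce^{-\Lambda}$,
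$$
\lambda|D'-D|\le C\lambda\Big(\frac{\sigma\Lambda^{1/2}}{\eta d^{1/2}}+\frac{\sigma^2}{\eta^2}\Big)\le C\lambda\iota+\frac{C\eta^2}{\vartheta^2\Lambda T^4d}=o(\eta^2).
$$
Let $\mathcal G$ be the event that the bounds for the selected kernel hold. On $\mathcal G$, (1) and Lemma 2 also give $|D'-D|\le CT/\eta=o(1)$.

Choose $a>0$, independently of $\vartheta$, with $4a\le(\pi_1\otimes\pi_1)(k)$, and suppose that $D\in[a,3a]$. On $\mathcal G$ there are three cases.

(i) At a disagreement, (11) and Lemma 2 give $\lambda(D'-D)\ge c-Ca^{1/2}-C\eta-o(1)$. This is bounded below by a positive constant once $a$ and $\vartheta$ are small.

(ii) At a joint acceptance, (10) gives $\lambda(D'-D)\ge M\eta^2(D-F)/(1-\omega)-o(\eta^2)$. Since $D\ge a$ and $F\le1$, for small $\vartheta$ we have
$$
e^{-\lambda(D'-D)}\le e^{o(\eta^2)}(1-c\eta^2+C\eta^2F).
$$

(iii) At a joint rejection or a random walk step, $\lambda(D'-D)\ge-o(\eta^2)$.

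Let $p_1$ and $p_2$ be the probabilities under (4) of a Hamiltonian step ending in a disagreement and in a joint acceptance respectively. The three cases yield
$$
E\{e^{-\lambda(D'-D)};\mathcal G\}\le e^{o(\eta^2)}(1-cp_1-c\eta^2p_2+C\eta^2F). \tag{13}
$$
We have $\eta F\le d^{-1/2}|b(x)-b(y)|$ and $\nu T=\eta^2/(\vartheta^2\Lambda^{1/2})$. Proposition 1 therefore gives
$$
p_1\ge c\eta^2F/\vartheta-o(\eta^2),\qquad p_1+p_2\ge c .
$$
Fix $\vartheta$ so small that half of the term $cp_1$ in (13) absorbs $C\eta^2F$, up to $o(\eta^2)$. The remaining negative terms sum to at most $-c\eta^2$. Hence (13) is at most one for large $\Lambda$.

If instead $D>3a$, then $D'\ge2a$ on $\mathcal G$. So for all $x,y\in\mathcal T$ with $D\ge a$,
$$
E(e^{-\lambda D'};\mathcal G)\le e^{-\lambda D}+e^{-2a\lambda}. \tag{14}
$$

Write $D_n=D(X_n,Y_n)$. Hoeffding's inequality gives $E(e^{-\lambda D_0})\le e^{-2a\lambda}+e^{-cd}$. Stop the process $e^{-\lambda D_n}$ when $D_n<a$, and set it to zero if before then a step starts outside $\mathcal T^2$ or violates $\mathcal G$. Both chains are marginally stationary, so such a failure has probability at most $Ce^{-\Lambda}$ per step. Iterating (14) and applying Markov's inequality,
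$$
\mathrm{pr}\Big(\min_{j\le n}D_j<a\Big)\le(n+1)e^{-a\lambda}+e^{a\lambda-cd}+Cne^{-\Lambda}.
$$
Finally, $D_j\ge a$ implies $|X_j-Y_j|\ge c\vartheta\nu d^{1/2}$ by Proposition 2. Since $\lambda=\vartheta^2\Lambda$ and $d\ge c\Lambda^3$, the theorem follows for small $c_0$ and large $\Lambda_0$. ∎

*Proof of Corollary 1.* Here $\Lambda=4\nu^2\kappa$. Add the condition $\kappa x_0^2\le2\Lambda$ to the definition of $\mathcal T$; it fails with probability at most $2e^{-\Lambda}$. By (5) after rescaling, the energy error of coordinate zero then has norm at most $C\varepsilon^2\kappa\Lambda$. This is at most $C\nu T$ because $d\ge\kappa^6$, so it can be included in the remainder in (8). The proof of Theorem 1 now applies with $D$ computed from the other $d$ coordinates. ∎

### B.2 Gaussian target

We work under the hypotheses of Theorem 2, and $o(\cdot)$ now refers to $d\to\infty$. Define the shell
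$$
\mathcal S=\{x:\big||x|^2-d\big|\le(\nu d)^{1/2}/T\}.
$$
On $\mathcal S$ we have $|x|^2\sim d$. Chi-squared tail bounds and the identity $\Lambda/\nu=\Lambda^{1/2}/T$ give
$$
\pi(\mathcal S^c)\le2e^{-c\Lambda/\nu},\qquad \Lambda+\log(1/T)+\log\log d=o(\Lambda/\nu). \tag{15}
$$
For positions $x,y$, put $\Delta=x-y$ and
$$
v=\frac{|\Delta|^2}{\nu^2d},\qquad R=\frac{T(|x|^2-|y|^2)}{\nu d^{1/2}},\qquad W=v+\frac{R^2}{\nu}.
$$
Then $|R|\le(\nu W)^{1/2}$, and on $\mathcal S^2$ we have $|R|\le2\nu^{-1/2}$ and $W\le C\nu^{-2}$.

We write $\Delta',v',R',W'$ for the values after one step. Let $E_1$ be the event of a disagreement, $E_2$ that of a joint acceptance, and $p_1=\mathrm{pr}(E_1)$. For $x\neq y$, put $Z=\Delta^\top P/|\Delta|$ and $\mathcal G=\{P\in\mathcal S,\ |Z|\le1/T\}$, so that $\mathrm{pr}(\mathcal G^c)\le Ce^{-c\Lambda/\nu}$. Recall that $\mu=(32\pi)^{-1/2}$.

**Lemma 3.** *There is a sequence $\xi\to0$ such that, with $g(W)=\mu W^{1/2}+\xi(W^{1/2}+W)$, all $x,y\in\mathcal S$ satisfy*
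$$
p_1\le\min\{C\nu,\nu^2g(W)\},\qquad E(W'-W;E_1)\le T^2g(W),\qquad E(W'-W;E_1^c)\le-(1-\xi)T^2W. \tag{16}
$$
*Uniformly over $x,y\in\mathcal S$ with $v$ in a compact subset of $(0,\infty)$,*
$$
p_1\ge\{\mu+o(1)\}\nu^2v^{1/2},\qquad v'=v+\{1+o(1)\}/\Lambda\ \text{ on }E_1\cap\mathcal G. \tag{17}
$$

*Proof.* We may assume $x\ne y$. Write $H_x=H(x,P)$, $H_y=H(y,P)$ and $Z_0=x^\top P/|x|$. Expanding (5) gives $E(H_x^4+H_y^4)\le C\nu^4$ and
$$
\|H_x-\nu Z_0/4\|_2=o(\nu),\qquad H_x-H_y=\nu^2\Big[\{1+o(1)\}\frac{v^{1/2}Z}{4}-\{1+o(1)\}\frac R8\Big], \tag{18}
$$
where the factors $1+o(1)$ are deterministic. In particular, $\|H_x-H_y\|_2\le C\nu^2W^{1/2}$. We also have
$$
\mathrm{pr}(E_1\mid P)=|\alpha(H_x)-\alpha(H_y)|\le|H_x-H_y|,\qquad \mathrm{pr}(E_2^c\mid P)\le|H_x|+|H_y|,
$$
which gives $p_1\le C\nu$.

If $v>1/\nu$, then $p_1\le C\nu^2W^{1/2}\le C\nu^{5/2}W$. If $v\le1/\nu$, then $\|H_x-H_y\|_2=o(\nu)$. The average of $|\alpha'|$ between $H_x$ and $H_y$ then differs from $\mathbb I(Z_0>0)$ by $o(1)$ in $\|\cdot\|_2$. Therefore
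$$
p_1=E(|H_x-H_y|;Z_0>0)+o(\|H_x-H_y\|_2). \tag{19}
$$
The symmetry $P\mapsto-P$ gives $E(|Z|;Z_0>0)=E|Z|/2=4\mu$. With (18) and $|R|\le(\nu W)^{1/2}$, this proves the first bound in (16).

For $v$ in a compact subset of $(0,\infty)$, the correlation of $Z$ and $Z_0$ is
$$
\frac{|\Delta|^2+|x|^2-|y|^2}{2|\Delta||x|}=O\{\nu+T^{-1}(\nu d)^{-1/2}\}=o(1).
$$
In (19), we may thus replace $Z_0$ by a standard Gaussian variable independent of $Z$. Since $H_x-H_y$ is Gaussian, its norms in $L^1$ and $L^2$ are comparable, so $p_1=\{1/2+o(1)\}E|H_x-H_y|$. Centring a Gaussian variable cannot increase its absolute moment. This gives the first claim in (17).

On $E_1$, one chain moves by $J=(\chi-1)x+sP$ or $J=(\chi-1)y+sP$. With the upper signs in the first case,
$$
|\Delta'|^2-|\Delta|^2=|J|^2-(1-\chi)\{|\Delta|^2\pm(|x|^2-|y|^2)\}\pm2s|\Delta|Z .
$$
Dividing by $T^2d$, we obtain
$$
\Lambda(v'-v)=\frac{|J|^2}{T^2d}-(1-\chi)\Lambda v+o(1)+O\Big(\frac{|Z|}{Td^{1/2}}\Big). \tag{20}
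$$
The first term tends to one both in $\|\cdot\|_2$ and uniformly on $\mathcal G$. Also, $0\le(1-\chi)\Lambda\le C\nu^2$ and $T^2d^{1/2}\to\infty$. This proves the second claim in (17).

By (5), on $E_1$ the increment $R'-R$ equals $8H_x/\Lambda$ or $-8H_y/\Lambda$. Together with (20), this gives $\Lambda(W'-W)\le1+\Upsilon$ on $E_1$, where $\Upsilon\ge0$ is a function of $P$ with $\|\Upsilon\|_2\le o(1)+C|R|$. By the Cauchy–Schwarz inequality,
$$
E(W'-W;E_1)\le\Lambda^{-1}\big(p_1+\|\Upsilon\|_2\|H_x-H_y\|_2\big).
$$
This proves the second bound in (16), after enlarging $\xi$.

On $E_2$, we have $v'=\chi^2v$ and $R'=\chi^2R+2\chi sTv^{1/2}Z$. Hence
$$
W'-W\le-(1-\chi^2)W+4\chi^3sTRv^{1/2}Z/\nu+CT^4vZ^2/\nu .
$$
Now $\mathrm{pr}(E_2)=1-O(\nu)$, $E(Z;E_2)=-E(Z;E_2^c)=O(\nu)$, $|R|v^{1/2}\le\nu^{1/2}W$, and $T^2/\nu=\nu/\Lambda\to0$. A joint rejection leaves $W$ unchanged, so the third bound in (16) follows. ∎

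*Proof of Theorem 2.* Let $j(\theta)=(1-e^{-\theta})/\theta$, which decreases from one to zero on $(0,\infty)$. For $v\in(0,\mu^2)$, define $\theta(v)$ by $v^{1/2}=\mu j\{\theta(v)\}$. Then
$$
\mathcal I=\int_0^{\mu^2}\theta(v)\,dv=\mu^2\int_0^\infty j(\theta)^2d\theta=2\mu^2\int_0^\infty\frac{e^{-\theta}-e^{-2\theta}}{\theta}\,d\theta=\mu^2\log4
$$
is the limit claimed in the theorem. Fix $\eta>0$.

*Lower bound.* Choose $0<v_0<v_1<\mu^2$ and $\beta\in(0,1)$ such that $\beta\int_{v_0}^{v_1}\theta(v)\,dv>\mathcal I-\eta/2$. Let $\vartheta=\beta\theta$ on $[v_0,\mu^2)$ and $\vartheta=0$ elsewhere, and put
$$
\Phi(v)=\exp\Big\{-\Lambda\int_0^v\vartheta(t)\,dt\Big\}.
$$
This function is nonincreasing and equals one on $[0,v_0]$. Take $x,y\in\mathcal S$.

If $v\in[v_0,v_1]$, then (17) and the identity $v'=\chi^2v$ on $E_2$ give
$$
E\{\Phi(v');\mathcal G\}-\Phi(v)\le\nu^2\Phi(v)\big[v\vartheta(v)-\mu v^{1/2}\{1-e^{-\vartheta(v)}\}+o(1)\big]+Ce^{-c\Lambda/\nu}.
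$$
Since $j\{\vartheta(v)\}>j\{\theta(v)\}=v^{1/2}/\mu$, the bracket is negative for large $d$, uniformly on $[v_0,v_1]$.

If $v\in[v_1,2\mu^2]$, then on $\mathcal G$ a disagreement does not increase $\Phi$, and a joint acceptance multiplies it by at most $1+C\nu^2$. If $v>2\mu^2$, then $v'^{1/2}\ge\chi v^{1/2}-2\Lambda^{-1/2}\ge\mu$ on $\mathcal G$, so $\Phi$ is unchanged. Thus, whenever $v\ge v_0$,
$$
E\Phi(v')\le\Phi(v)+C\nu^2\Phi(v_1)+Ce^{-c\Lambda/\nu}.
$$

Stop the process when $v\le v_0$ or a chain leaves $\mathcal S$. The initial value of $v$ tends to infinity in probability, so the initial expectation of $\Phi$ tends to zero. Also, $v_0\nu^2d>\delta^2$ for large $d$. By marginal stationarity and (15),
$$
\mathrm{pr}(\tau_\delta\le n)\le o(1)+Cn\{T^2\Lambda e^{-(\mathcal I-\eta/2)\Lambda}+e^{-c\Lambda/\nu}\}.
$$
This tends to zero for $n=\lfloor T^{-2}e^{(\mathcal I-\eta)\Lambda}\rfloor$.

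*Upper bound.* We first reduce the rate of disagreements by a change of measure. Start from a fixed pair in $\mathcal S^2$, and let $\zeta$ be the exit time from $\mathcal S^2$. Given deterministic numbers $z_n\in[0,1]$, define $\mathrm{pr}^z$ by reweighting step $n<\zeta$ with density $z_n$ on $E_1$ and $(1-z_np_1)/(1-p_1)\ge1$ on $E_1^c$. Let $m_n=E^z(W_n;\zeta>n)$. By (16) and concavity of $g$,
$$
m_{n+1}\le m_n+T^2\{-(1-\xi)m_n+z_ng(m_n)\}, \tag{21}
$$
where the right side is increasing in $m_n$.

Put $\psi(z)=z\log z-z+1$. The conditional relative entropy of one reweighted step is
$$
zp_1\log z+(1-zp_1)\log\frac{1-zp_1}{1-p_1}\le p_1\{\psi(z)+2p_1\}.
$$
By (16), the relative entropy $\mathcal H$ of $\mathrm{pr}^z$ with respect to $\mathrm{pr}$ satisfies
$$
\mathcal H\le\Lambda T^2\sum_{n\ge0}g(m_n)\{\psi(z_n)+C\nu\}. \tag{22}
$$

We next choose the weights. Fix $\bar W\ge1$ and consider
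$$
\dot m=-m+\mu zm^{1/2},\qquad m(0)=\bar W,
$$
with cost $\int_0^\infty\mu m^{1/2}\psi(z)\,dt$. In terms of $a=m^{1/2}/\mu$, the equation is $\dot a=(z-a)/2$ and the cost is $\mu^2\int a\psi(z)\,dt$. For small $\iota>0$, use four phases.

(i) Take $z=1$ until $a=1+\iota$. This costs nothing.

(ii) Take $z=0$ until $a=1-\iota$. This costs $4\mu^2\iota$.

(iii) Take $z=e^{-\theta}$, where $j(\theta)=a$, until $a=\iota$. This takes finite time because $z<a$. Since $\psi(z)=\theta(a-z)$, the cost is $\int\theta(m)\,|dm|\le\mathcal I$.

(iv) Take $z=0$ thereafter. This costs $2\mu^2\iota$.

We obtain a piecewise continuous function $z(t)$ that vanishes after some time $t_1$. For small $\iota$, its cost is less than $\mathcal I+\eta$.

Set $z_n=z(nT^2)$ and $n_1=\lceil T^{-2}(t_1+4\log d)\rceil$. If initially $W\le\bar W$, then $m_n$ is bounded by the solution of (21) with equality, started at $\bar W$. That solution is an Euler scheme with a vanishing perturbation. It converges uniformly to $m(t)$ on $[0,t_1]$, where $m$ is bounded away from zero. Afterwards it decays by the factor $1-(1-\xi)T^2$ at each step. Using (22), for large $d$ we have
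$$
\mathcal H\le(\mathcal I+\eta)\Lambda,\qquad m_{n_1}\le d^{-2}. \tag{23}
$$

We now return to the original measure. By (15) and Markov's inequality, there is a set $\mathcal S_0\subset\mathcal S$ with $\pi(\mathcal S_0)\to1$ from which a single chain leaves $\mathcal S$ within $n_1$ steps with probability at most $e^{-c\Lambda/\nu}$. Let $\mathcal A=\{(x,y)\in\mathcal S_0^2:W\le\bar W\}$, and start in $\mathcal A$. We use the entropy inequality
$$
\mathrm{pr}^z(B)\log\{1/\mathrm{pr}(B)\}\le\mathcal H+\log2, \tag{24}
$$
valid for any event $B$. Applied to $\{\zeta\le n_1\}$, it gives $\mathrm{pr}^z(\zeta\le n_1)=O(\nu)$. Since $|\Delta|^2\le dW$, (23) then gives $\mathrm{pr}^z(\tau_\delta\le n_1)\to1$. Applying (24) to this last event, we obtain
$$
\inf_{(x,y)\in\mathcal A}\mathrm{pr}\{\tau_\delta\le n_1\mid(X_0,Y_0)=(x,y)\}\ge e^{-(\mathcal I+2\eta)\Lambda} \tag{25}
$$
for large $d$.

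It remains to show that $\mathcal A$ is visited often. With all $z_n=1$, (21) concerns the original chains and gives $m_{n+1}\le m_n+T^2(1-m_n/2)$. On $\mathcal S^2$ we have $W\le C\nu^{-2}\le Cd^{1/2}$, so $m_{n_1}\le3$ from any such starting pair. By the Markov property, marginal stationarity and (15),
$$
\sup_{i\ge1}\mathrm{pr}\{(X_{in_1},Y_{in_1})\notin\mathcal A\}\le3/\bar W+o(1).
$$
Let $N=\lceil e^{(\mathcal I+3\eta)\Lambda}\rceil$. With probability at least $1-6/\bar W-o(1)$, the pair is in $\mathcal A$ at half or more of the times $n_1,2n_1,\ldots,Nn_1$. Applying (25) at the successive visits,
$$
\mathrm{pr}\{\tau_\delta>(N+1)n_1\}\le6/\bar W+o(1)+\{1-e^{-(\mathcal I+2\eta)\Lambda}\}^{N/2}=6/\bar W+o(1).
$$
Finally, $\log(T^2n_1)=O(\log\log d)=o(\Lambda)$. Hence
$$
\limsup_{d\to\infty}\mathrm{pr}\{\log(T^2\tau_\delta)>(\mathcal I+4\eta)\Lambda\}\le6/\bar W .
$$
Letting $\bar W\to\infty$ completes the proof, since $\eta>0$ was arbitrary. ∎
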